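# Dominating Latin Hypercube Sampling in Every Dimension with Overlapping Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds on the optimal value of a stochastic program are often estimated from $t$ independent Latin hypercube designs with $n\ge3$ scenarios each. We construct weighted scenario sets, each a union of heavily overlapping Latin hypercube designs, whose expected optimal value is a valid lower bound and is at least the Latin hypercube bound for every program. On any prescribed $K$-dimensional space of square-integrable functions, the variance of the pooled average can be divided by any fixed factor at an expected cost of $O(\sqrt{ntK})$ additional scenarios. The variance increases for no integrand, and the cost does not depend on the number of random variables. Its order is optimal in the worst case when $K\le nt/2$ and the factor is at least 20. With an expected $r\le n$ additional scenarios per batch, the root mean square error is $O(\log^{5/2}(nt)/(rt))$ on the unit ball of any prescribed reproducing kernel Hilbert space whose kernel has trace at most one. By contrast, exact integration of a single function can force the number of scenarios in a batch to nearly double. The results are theoretical, and the absolute constants are large.

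## 1 Introduction

The expected optimal value of a sample average approximation (SAA) is a lower bound on the optimal value of the underlying stochastic program. Averaging the optimal values of several sampled problems is therefore a standard step in validating a solution (Mak et al. 1999). Latin hypercube sampling (McKay et al. 1979) is a common choice for the batches. It is available for every sample size and dimension, it filters out main effects (Stein 1987), and it has a strong theoretical and empirical record in SAA (Linderoth et al. 2006, Homem-de-Mello 2008, Freimer et al. 2012). It leaves the variance due to interactions essentially unchanged.

Chen et al. (2014) proposed to improve on independent Latin hypercube (ILH) batches by making them dependent. Their first scheme uses the sliced designs of Qian (2012). It has the same expected bound as ILH and, under a monotonicity condition, no larger variance, but it does not remove interactions. Their second scheme uses orthogonal arrays and removes bivariate interactions as the number of batches grows. However, its batches need not be ordinary Latin hypercube designs, and it can inflate the contribution of higher-order interactions. This raises the question we study: what does it cost to remove interactions if the expected bound must be at least as good as that of ILH on *every* stochastic program?

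Many methods improve accuracy on a chosen class of integrands, including orthogonal array designs (Tang 1993), scrambled nets (Owen 1997), moment matching (Høyland and Wallace 2001) and kernel thinning (Dwivedi and Mackey 2024). The closest safety guarantees come from vector balancing. Harshaw et al. (2024) balance covariates while keeping the covariance of their signs within a chosen factor of that of independent signs. Bansal and Jiang (2025) attain the better of the Monte Carlo and quasi-Monte Carlo errors for each integrand, up to logarithmic factors whose exponent depends on the dimension. Ercan (2026) compares balancing and rounding errors with reference random vectors in convex order. To our knowledge, none of these methods is guaranteed to give an SAA bound as good as the Latin hypercube bound.

We show that such a guarantee forces a scenario set to be an average of Latin hypercube designs, from which an exactly ordinary one can be drawn. For the set to be small, the designs must share almost all their scenarios. This is hard to arrange when the number $m$ of random variables is large, because inserting one scenario into a Latin hypercube design can displace $m$ others. We introduce *overlapping Latin hypercube (OVLH) sampling*, whose cost does not depend on $m$. For $t$ batches, $n\ge3$ and $N=nt$, we prove the following.

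1. OVLH has no larger bias than ILH on any program, and no larger variance for the average of any square-integrable function. No monotonicity, convexity or uniqueness is needed.
2. On any $K$-dimensional function space fixed in advance, OVLH divides the ILH variance by any fixed factor with an expected $O(\sqrt{NK})$ additional scenarios. For $K\le N/2$ and factors of at least 20, no scheme that dominates ILH in the sense of §2.3 has a better worst-case order.
3. With an expected $r\le n$ additional scenarios per batch, OVLH has error $O(\log^{5/2}(N)/(rt))$ on the unit ball of a prescribed kernel space of trace at most one. This gives a finite-sample confidence bound when a bound on the norm of the cost at an optimal solution is known.

Section 2 introduces notation and the notion of dominance. Section 3 constructs and analyzes OVLH. Section 4 derives the consequences for variance reduction and lower bound estimation, and Section 5 proves lower bounds on the cost. Section 6 discusses limitations and open questions.

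## 2 Preliminaries

### 2.1 Stochastic Programs and Scenario Sets

Let $P$ be the uniform distribution on $(0,1]^m$. We write $\mu f=\int f\,d\mu$, and $\|f\|$ for the $L^2(P)$ norm of a function with values in $\mathbb R$ or in a separable real Hilbert space $\mathcal H$. The letter $C$ denotes absolute constants. Throughout, $n\ge3$ and $N=nt$.

A *program* consists of a compact set $X\subset\mathbb R^p$ and a cost $G(x,\xi)$ that is continuous in $x$ and measurable in $\xi$, with $\sup_x|G(x,\cdot)|\in L^2(P)$. Put
$$v(\mu)=\min_{x\in X}\mu G(x,\cdot),\qquad v^*=v(P),$$
and let $x^*$ be any solution attaining $v^*$.

A *scenario set* is a finitely supported probability measure, and its *size* is its number of atoms. A *scheme* is a random family $\mathbf Q=(Q_1,\dots,Q_t)$ of scenario sets. Its pooled measure and lower bound estimator are
$$\bar Q=\frac1t\sum_{j=1}^tQ_j,\qquad L=\frac1t\sum_{j=1}^t v(Q_j).$$

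### 2.2 Latin Hypercube Sampling and Functional ANOVA

The intervals $((a-1)/n,a/n]$ are called *strata*, and products of $m$ strata are called *cells*. A Latin hypercube design $D$ has $n$ points, one in each stratum of each coordinate. It is *ordinary* if the strata are assigned to the points by independent uniform permutations and the points are then independent and uniform in their cells. Let $P_D$ be its empirical measure.

ILH takes $Q_j=P_{D_j}$ for independent ordinary designs $D_1,\dots,D_t$. We denote its estimator by $L^{ILH}$, and the variance of its pooled average of $f$ by $\operatorname{var}^{ILH}(f)$.

Let $\mathcal A$ be the space of functions $\sum_k g_k(\xi^k)$ in which each $g_k$ is constant on strata. Every Latin hypercube design integrates $\mathcal A$ exactly. Write $f^\circ$ for $f$ minus its orthogonal projection on $\mathcal A$, taken coordinatewise if $f$ is Hilbert-valued. The next calculation is standard (Stein 1987, Owen 1997).

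**Lemma 2.1.** *For an ordinary design $D$ and $f\in L^2(P)$,*
$$\frac{3}{4n}\|f^\circ\|^2\le\operatorname{var}(P_Df)\le\frac{3}{2n}\|f^\circ\|^2 .$$

*Proof.* Write $f=\sum_I f_I+g$. Here $\sum_I f_I$, over $I\subseteq\{1,\dots,m\}$, is the ANOVA decomposition of the cell averages of $f$, and $g$ has mean zero on each cell. The values of $f$ at two distinct points of $D$ have covariance $\sum_{I\ne\emptyset}(1-n)^{-|I|}\|f_I\|^2$. Hence
$$n\operatorname{var}(P_Df)=\|g\|^2+\sum_{|I|\ge2}\bigl[1-(1-n)^{1-|I|}\bigr]\|f_I\|^2 .$$
Each bracket lies in $[3/4,3/2]$, and $\|f^\circ\|^2=\|g\|^2+\sum_{|I|\ge2}\|f_I\|^2$. $\square$

### 2.3 Dominance

**Definition.** A scheme $\mathbf Q$ *dominates ILH* if it can be coupled with independent ordinary designs $D_1,\dots,D_t$ so that $Q_j=\mathbb E[P_{D_j}\mid\mathbf Q]$ for all $j$.

**Proposition 2.2.**

*(i) Suppose that $\mathbf Q$ dominates ILH. For every program and every nondecreasing convex $\psi\ge0$,*
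$$\mathbb EL^{ILH}\le\mathbb EL\le v^*,\qquad \mathbb E\psi(v^*-L)\le\mathbb E\psi(v^*-L^{ILH}).$$
*For every $f\in L^2(P)$, the averages $Q_jf$ and $\bar Qf$ are unbiased and have variances no larger than under ILH.*

*(ii) Let $t=1$. If $\mathbb EL\ge\mathbb EL^{ILH}$ for every program, then the scheme dominates ILH.*

*Proof.* (i) Interchanging the minimum and the conditional expectation gives $L\ge\mathbb E[L^{ILH}\mid\mathbf Q]$. Also $L\le\bar QG(x^*,\cdot)$, which has mean $v^*$. All the claims now follow from the definition and the conditional Jensen inequality.

(ii) We use Strassen (1965, Theorem 2). It states that if random elements $U,U'$ of a compact convex metrizable subset of a locally convex space satisfy $\mathbb E\Phi(U)\ge\mathbb E\Phi(U')$ for all continuous concave $\Phi$, then they can be coupled with $U=\mathbb E[U'\mid U]$. Apply it to the probability measures on $[0,1]^m$ with the weak topology. By separation and compactness, each continuous concave $\Phi$ is a uniform limit of functions $\mu\mapsto\min_{i\le k}\mu f_i$ with continuous $f_i$. These are the optimal values of programs with finite $X$. $\square$

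Under dominance, $P_{D_j}$ gives conditional expected mass zero to the complement of the support of $Q_j$. Thus the points of $D_j$ are almost surely atoms of $Q_j$. A dominating scheme whose sets have size $n$ is therefore ILH itself, and any improvement needs additional scenarios.

## 3 Overlapping Latin Hypercube Sampling

We run $R$ dependent copies of ILH, called *replicas*, and average them. The replicas make almost all their random choices together. Their rare disagreements are arranged to keep the averaged error small on a prescribed family of functions.

### 3.1 Recursive Splitting

A *box of order $b$* is a product $B=B^1\times\dots\times B^m$ in which each $B^k$ is a union of $b$ strata. Let $P_B$ be the uniform distribution on $B$, and put $\mu_B=bP_B$. A random *refinement* $\omega$ of $B$ is defined as follows.

- If $b\ge2$, divide the strata of each $B^k$ uniformly at random into a first part of size $b_1=\lceil b/2\rceil$ and a second part of size $b_2=b-b_1$, independently over $k$. The first parts form a box $B'$ and the second parts form a box $B''$. Put $\mu_\omega=\mu_{B'}+\mu_{B''}$.
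- If $b=1$, choose a uniform point of $B$, and let $\mu_\omega$ be the unit mass there.

Start from the whole cube and, in each *generation*, refine all current boxes independently. The boxes occupy the $2n-1$ nodes of a fixed binary tree, and $n$ points remain after $\lceil\log_2n\rceil+1$ generations. In each coordinate the strata reach the leaves in uniformly random order, independently of the other coordinates. The points therefore form an ordinary Latin hypercube design.

A refinement determines where $b$ scenarios may lie. Even so, the variance it contributes to their sum is bounded independently of both $b$ and $m$.

**Lemma 3.1.** *Let $B$ be the box at any fixed node, let $\omega$ be its refinement, and let $f$ be square integrable with values in $\mathbb R$ or $\mathcal H$. Then $\mathbb E[\mu_\omega f\mid B]=\mu_Bf$, and*
$$\mathbb E|\mu_\omega f-\mu_Bf|^2\le4\|f^\circ\|^2 .$$

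*Proof.* By summing over coordinates, we may take $f$ real. Since $\mu_\omega$ and $\mu_B$ agree on $\mathcal A$, we may take $f=f^\circ$. Since $\mathbb EP_B=P$, it suffices to condition on $B$, check the mean, and bound the variance by $4P_B(f^2)$. This is immediate for $b=1$.

For $b\ge2$, put $\chi_k=(b/b_1)1_{(B')^k}-1$. The density of $\mu_\omega$ with respect to $P_B$ is
$$b_1\prod_k(1+\chi_k)+b_2\prod_k\Bigl(1-\frac{b_1}{b_2}\chi_k\Bigr).$$
Let $f_I$ now denote the ANOVA components, under $P_B$, of the cell averages of $f$. Expanding the products gives
$$\mu_\omega f-\mu_Bf=\sum_{I\ne\emptyset}c_{|I|}\,P_B\Bigl(f_I\prod_{k\in I}\chi_k\Bigr),\qquad c_q=b_1+b_2\Bigl(-\frac{b_1}{b_2}\Bigr)^q .$$

The random functions $\chi_k$ are independent and have expectation zero. Put
$$\alpha=\frac{b_2}{b_1(b-1)}\le1,\qquad\beta=\frac{b_1}{b_2(b-1)}\le1 .$$
The variance formula for sampling without replacement gives $\mathbb E[P_B(g\chi_k)]^2=\alpha P_B(g^2)$ for every centered function $g$ of the stratum of $\xi^k$. Taking tensor products, the terms of the sum are centered and uncorrelated, with variances $c_{|I|}^2\alpha^{|I|}P_B(f_I^2)$. Finally, $c_1=0$, and for $q\ge2$,
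$$|c_q|\alpha^{q/2}\le b_1\alpha^{q/2}+b_2\beta^{q/2}\le b_1\alpha+b_2\beta=\frac b{b-1}\le2.\qquad\square$$

### 3.2 Coupled Signs

The next lemma couples the choices of the replicas. Suppressing Brownian noise in the directions that would change given integrals is an idea from stochastic localization (Eldan 2013, Eldan et al. 2022). Stopping coordinates at $\pm1$ follows Lovett and Meka (2015), and the ridge regularization resembles that of Harshaw et al. (2024). Here the suppressed common noise is replaced by private noise, so that each replica retains exactly independent signs.

**Lemma 3.2.** *Let $R=2^\ell$ with $\ell\ge1$. Let $A_1,\dots,A_M$ be nonempty subsets of $\{1,\dots,R\}$, and put $w_i=|A_i|/R$. Given $h_1,\dots,h_M\in\mathcal H$ and $\sigma>0$, there are random signs $\epsilon_{\rho i}$, $\rho\in A_i$, with the following properties.*

*(i) For each $\rho$, the signs $\epsilon_{\rho i}$ are independent and fair.*

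*(ii) For each $i$, the probability that the signs $\epsilon_{\rho i}$, $\rho\in A_i$, are not all equal is at most $8\sqrt\ell\,w_i|h_i|/\sigma$.*

*(iii) There are centered random vectors $\epsilon',\epsilon''$ with $R^{-1}\sum_{\rho\in A_i}\epsilon_{\rho i}=\epsilon_i'+\epsilon_i''$ such that, for all $u\in\mathcal H$ and $c\in\mathbb R^M$,*
$$\mathbb E\exp\Bigl(\sum_i\epsilon_i'\langle u,h_i\rangle\Bigr)\le e^{3\ell\sigma^2|u|^2},\qquad \mathbb E\Bigl(\sum_ic_i\epsilon_i''\Bigr)^2\le\frac2R\sum_iw_ic_i^2 .$$

*Proof.* Let $W_0,\dots,W_R$ be independent standard Brownian motions in $\mathbb R^M$. We define processes $Y_1,\dots,Y_R$ in $\mathbb R^M$, starting at zero. Let $\tau_{\rho i}$ be the first time that $|Y_{\rho i}|=1$, and put
$$a_{\rho i}(s)=1\{\rho\in A_i,\ s\le\tau_{\rho i}\},\qquad\bar a_i=\frac1R\sum_\rho a_{\rho i}\le w_i .$$
Let $U:\mathbb R^M\to\mathcal H$ be the linear map with columns $\bar a_ih_i$, and set
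$$\Pi=U^*U(U^*U+\sigma^2I)^{-1},\qquad dY_\rho=(I-\Pi)^{1/2}dW_0+\Pi^{1/2}dW_\rho .$$
The coefficients are constant between the finitely many times $\tau_{\rho i}$, so the processes are defined successively on these intervals. The singular value decomposition of $U$ gives $0\preceq\Pi\preceq I$ and $\Pi\preceq U^*U/\sigma^2$, and also
$$\Pi_{ii}\le w_i^2|h_i|^2/\sigma^2,\qquad U(I-\Pi)U^*\preceq\sigma^2I. \tag{1}$$

(i) By Lévy's characterization, each $Y_\rho$ is a standard Brownian motion in the joint filtration. Take $\epsilon_{\rho i}=Y_{\rho i}(\tau_{\rho i})$.

(ii) Fix $i$, and let $\rho$ range over $A_i$. Put $\theta=w_i|h_i|/\sigma$ and $\kappa=2\theta\sqrt\ell$. The claimed bound is $4\kappa$, so assume $\kappa\le1/4$. Write $Y_{\rho i}=Y^0+Z_\rho$, where $Y^0$ is the part driven by $W_0$. By (1), the quadratic variation of $Z_\rho$ grows at rate at most $\theta^2$. Put $\Delta=\max_\rho|Z_\rho|$.

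We bound $\Delta$ by the $\ell_p$ argument of Nemirovski (see Dümbgen et al. 2010). For $\varepsilon>0$, let $S(z)=\varepsilon+\sum_\rho z_\rho^{2\ell}$. The Hessian of $S^{1/\ell}$ is at most $2(2\ell-1)S^{1/\ell-1}\operatorname{diag}(z_\rho^{2\ell-2})$. By Itô's formula and Hölder's inequality, the drift of $S(Z)^{1/\ell}$ is at most $(2\ell-1)R^{1/\ell}\theta^2\le\kappa^2$. Letting $\varepsilon\downarrow0$, we obtain
$$\mathbb E\Delta(\tau)^2\le\kappa^2\,\mathbb E\tau \tag{2}$$
for every stopping time $\tau$ with finite mean.

Let $\tau_1=\min_\rho\tau_{\rho i}$, and let $e$ be the sign of a replica attaining this minimum. For $s\ge\tau_1$, put $F(s)=\min_\rho eY_{\rho i}(s)$. Let $\tau_2$ be the first time $s\ge\tau_1$ with $|F(s)|=1$. Up to time $\tau_2$ we have $|Y_{\rho i}|\le1+2\Delta$. Optional stopping and (2) give
$$\sqrt{\mathbb E(\tau_2\wedge s)}=\sqrt{\mathbb EY_{\rho i}(\tau_2\wedge s)^2}\le1+2\kappa\sqrt{\mathbb E(\tau_2\wedge s)},$$
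so $\mathbb E\tau_1\le\mathbb E\tau_2\le4$.

If $F(\tau_2)=1$, every replica has reached $e$ without touching $-e$, and all the signs agree. Otherwise $1-F(\tau_2)=2$. Moreover,
$$1-F(\tau_2)\le e\,[Y^0(\tau_1)-Y^0(\tau_2)]+\Delta(\tau_1)+\Delta(\tau_2).$$
The first term on the right has mean zero, and by (2) each of the others has mean at most $2\kappa$. The probability of disagreement is thus at most $2\kappa$.

(iii) We have $R^{-1}\sum_{\rho\in A_i}\epsilon_{\rho i}=R^{-1}\sum_\rho\int_0^\infty a_{\rho i}\,dY_{\rho i}$. Define
$$\epsilon_i'=\int_0^{6\ell}\bar a_i\,[(I-\Pi)^{1/2}dW_0]_i ,$$
and let $\epsilon_i''$ be the remainder. By (1), the stochastic integral $\sum_i\epsilon_i'\langle u,h_i\rangle$ has quadratic variation at most $6\ell\sigma^2|u|^2$. This gives the first bound.

For the second, let $c^\rho$ be the vector with entries $c_ia_{\rho i}$. Then
$$\sum_ic_i\epsilon_i''=\frac1R\sum_\rho\int_0^{6\ell}(c^\rho)^T\Pi^{1/2}dW_\rho+\frac1R\sum_\rho\int_{6\ell}^\infty(c^\rho)^TdY_\rho ,$$
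and the two terms are orthogonal. The exit time $\tau$ of Brownian motion from $(-1,1)$ satisfies $\mathbb E\tau=1$ and $\mathbb Ee^{\tau/2}=1/\cos1<2$. Since the $W_\rho$ are independent and $\Pi\preceq I$, the first term has second moment at most $R^{-1}\sum_iw_ic_i^2$. By Jensen's inequality over $\rho$, the second has second moment at most $\mathbb E(\tau-6\ell)_+\sum_iw_ic_i^2$. Finally, $\mathbb E(\tau-6\ell)_+\le4e^{-3\ell}\le1/R$. $\square$

### 3.3 Construction

To express a refinement through signs, we draw $R$ candidates and repeatedly discard half of them, as in thinning methods (Dwivedi and Mackey 2024, Bansal and Jiang 2025). At each node of each batch, the replicas are partitioned into *groups*. The members of a group hold the same box, list of candidates or point.

**Algorithm 1 (Generating overlapping Latin hypercube batches).** The inputs are square-integrable maps $\phi_1,\dots,\phi_t:(0,1]^m\to\mathcal H$, a budget $r>0$, and a number of replicas $R=2^\ell\ge2$. Set $\sigma=170\,\ell^{3/2}n/r$.

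**Step 1.** For each batch independently, carry out all but the last $\ell+1$ generations of §3.1, or none if there are at most $\ell+1$. Give the result to all the replicas, which form a single group at each resulting node.

**Step 2.** For each remaining generation, do the following.

(a) Each group holding a box draws a list of $R$ independent refinements of it, independently of the other groups.

(b) For $k=\ell,\dots,1$, index by $i$ the groups holding lists, over all nodes and batches. If group $i$ lies in batch $j$ and holds $(\omega_1,\dots,\omega_{2^k})$, let $A_i$ be its set of members and put
$$h_i=2^{-k}\Bigl(\sum_{a\le2^{k-1}}\mu_{\omega_a}\phi_j-\sum_{a>2^{k-1}}\mu_{\omega_a}\phi_j\Bigr).$$
Draw signs from Lemma 3.2 with parameter $2^{-k/4}\sigma$, using fresh Brownian motions. Replica $\rho\in A_i$ keeps the first half of the list if $\epsilon_{\rho i}=1$, and the second half otherwise. A group whose members disagree splits in two.

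(c) Each group now holds one refinement. Its members form a group at each resulting box or point.

**Step 3.** Let $D_j^\rho$ be the design obtained by replica $\rho$ in batch $j$. Merge repeated points and output
$$Q_j=\frac1R\sum_{\rho=1}^RP_{D_j^\rho},\qquad j=1,\dots,t.$$

By a *plain run* we mean the same procedure for a single replica, with lists of length $R$ and independent fair signs.

**Proposition 3.3.** *The trajectory of each replica has the law of a plain run, and OVLH dominates ILH.*

*Proof.* A replica belongs to one group at each current node. Conditionally on the past of all the replicas, it receives independent lists in Step 2(a). By Lemma 3.2(i), it receives independent fair signs in Step 2(b). These are the transitions of a plain run.

In a plain run, the surviving candidate is chosen independently of the list, so it has the law of a refinement. Thus $D_1^\rho,\dots,D_t^\rho$ are independent ordinary designs. Choosing $\rho$ uniformly, independently of everything else, gives the coupling required for dominance. $\square$

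### 3.4 Theoretical Results

**Theorem 3.4.** *Suppose that $\|\phi_j^\circ\|\le1$ for all $j$. In every dimension $m$, the output of Algorithm 1 has the following properties.*

*(i) Each $Q_j$ has expected size at most $n+r$.*

*(ii) For $u\in\mathcal H$ and $f_j=\langle u,\phi_j\rangle$, we can write $\sum_j(Q_j-P)f_j=T+T'$, where for all real $\lambda$,*
$$\mathbb Ee^{\lambda T}\le\exp\Bigl(\frac{C\ell^5\lambda^2|u|^2}{r^2}\Bigr),\qquad\mathbb E(T')^2\le\frac{32}{nR}\sum_j\|f_j^\circ\|^2 .$$
*In particular, $\mathbb ET^2\le C\ell^5|u|^2/r^2$.*

*Proof.* We use two observations. First, at any step, a sum over groups weighted by $w_i=|A_i|/R$ is the average over replicas of a sum over nodes. By Proposition 3.3, its expectation can be computed in a plain run.

Second, in a plain run, a list of length $2^k$ consists of conditionally independent refinements of its box. For the vector $h$ at a node of batch $j$, Lemma 3.1 therefore gives
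$$\mathbb E|h|^2\le4\cdot2^{-k},\qquad\mathbb E\langle u,h\rangle^2\le4\cdot2^{-k}\|f_j^\circ\|^2. \tag{3}$$

(i) Give each group $i$ of batch $j$ the order $b_i$ of its box, with order one for a point. The sum of these orders starts at $n$, and its final value bounds the size of $Q_j$. It changes only when a group splits, and it then increases by $b_i$.

In a plain run, the orders of the boxes in one generation sum to at most $n$. By Lemma 3.2(ii) and (3), the expected increase in round $k$ of Step 2(b) is at most
$$\frac{8\sqrt\ell}{2^{-k/4}\sigma}\,\mathbb E\sum_{i\text{ in batch }j}b_iw_i|h_i|\le\frac{16\sqrt\ell\,n}{\sigma}\,2^{-k/4}.$$
There are at most $2\ell$ generations in Step 2, and $\sum_{k\ge1}2^{-k/4}<5.3$. The total expected increase is at most $170\ell^{3/2}n/\sigma=r$.

(ii) Assign to a box $B$ the measure $\mu_B$, to a list the average of its measures $\mu_\omega$, and to a point its unit mass. For each replica, integrate $f_j$ against everything it holds in batch $j$ and sum over $j$. Let $\Sigma$ be the average of this quantity over the replicas. Then $\Sigma$ starts at $n\sum_jPf_j$ and ends at $n\sum_jQ_jf_j$.

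Step 2(c) does not change $\Sigma$. A round of Step 2(b) changes it by $\sum_i(\epsilon_i'+\epsilon_i'')\langle u,h_i\rangle$. Let $nT$ be the sum, over all rounds, of the terms involving $\epsilon'$. Applying Lemma 3.2(iii) conditionally in each round gives
$$\log\mathbb Ee^{\lambda T}\le2\ell\sum_{k\ge1}3\ell\,2^{-k/2}\sigma^2\frac{\lambda^2|u|^2}{n^2}\le\frac{C\ell^5\lambda^2|u|^2}{r^2}.$$

The remaining change $nT'$ is a sum of martingale differences, so their second moments add. Put $H=\sum_j\|f_j^\circ\|^2$. There are three contributions.

- Step 1 makes fewer than $2n/R$ refinements per batch. By Lemma 3.1, it contributes at most $8nH/R$.
- Step 2(a) changes $\Sigma$ by $\sum_iw_i\delta_i$, where $\delta_i$ is the average of $(\mu_\omega-\mu_B)f_j$ over the list of group $i$. The $\delta_i$ are conditionally independent and centered, so the second moment is at most $\mathbb E\sum_iw_i\delta_i^2$. In a plain run, each node of batch $j$ contributes at most $4\|f_j^\circ\|^2/R$ to this sum. With fewer than $2n$ nodes per batch, the total is at most $8nH/R$.
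- By Lemma 3.2(iii) and (3), the terms involving $\epsilon''$ contribute at most $(2/R)\cdot2n\cdot\sum_{k\ge1}4\cdot2^{-k}H=16nH/R$.

Hence $\mathbb E(nT')^2\le32nH/R$. $\square$

## 4 Variance Reduction and Lower Bound Estimation

### 4.1 Removing Interactions

**Theorem 4.1.** *Let $V\subset L^2(P)$ have dimension $K\ge1$, and let $0<\eta\le1/2$. For all $m$, $t$ and $n\ge3$, there is a scheme that dominates ILH, satisfies*
$$\operatorname{var}(\bar Qf)\le\eta\operatorname{var}^{ILH}(f)\qquad\text{for all }f\in V,$$
*and has expected total size at most*
$$N+C\eta^{-1/2}\log^{5/2}(1/\eta)\,\sqrt{NK}.$$

*Proof.* Let $\phi$ be $K^{-1/2}$ times the vector formed by an orthonormal basis of $\{f^\circ:f\in V\}$, and take $\phi_j=\phi$ for all $j$. Then $\|\phi^\circ\|\le1$. Each $f\in V$ has $f^\circ=\langle u,\phi\rangle$ with $|u|^2=K\|f^\circ\|^2$, and the errors on $f$ and $f^\circ$ coincide. Theorem 3.4 and Lemma 2.1 give
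$$\operatorname{var}(\bar Qf)\le C_0\Bigl(\frac{\ell^5NK}{(rt)^2}+\frac1R\Bigr)\operatorname{var}^{ILH}(f)$$
with an absolute constant $C_0\ge1$. Let $R$ be the least power of two with $R\ge2C_0/\eta$, and choose $r$ so that $(rt)^2=2C_0\ell^5NK/\eta$. The expected total size is at most $N+rt$. $\square$

If $K=o(N)$, we may let $\eta$ tend to zero slowly. All but a vanishing fraction of the variance on $V$ is then removed with $o(N)$ additional scenarios in expectation, however fast $m$ grows.

**Example.** Suppose that each coordinate generates a discrete random variable with at most $q$ values, as in the test problems of Chen et al. (2014). The functions of at most $d\le m$ of these variables span a space of dimension at most $\binom md q^d$. Theorem 4.1 suppresses all their interactions up to order $d$. It needs no orthogonal array and no divisibility condition. By dominance, it cannot inflate the variance of any higher-order interaction.

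### 4.2 Quasi-Monte Carlo Rates

Fix $\phi:(0,1]^m\to\mathcal H$ with $\|\phi\|\le1$, and define
$$\|f\|_\phi=\inf\{|u|:f-\langle u,\phi\rangle\in\mathcal A\}.$$
This is at most the norm of $f$ in the reproducing kernel Hilbert space with kernel $\langle\phi(\xi),\phi(\xi')\rangle$. The trace of that kernel is $\|\phi\|^2$.

**Theorem 4.2.** *Let $0<r\le n$, $0<\delta\le1/2$ and $\Lambda=\log(N/\delta)$. There is a scheme that dominates ILH, has expected size at most $n+r$ per batch, and satisfies the following for every $f$ with $\|f\|_\phi<\infty$:*
$$\sqrt{\operatorname{var}(\bar Qf)}\le\frac{C\Lambda^{5/2}\|f\|_\phi}{rt},\qquad\sqrt{\operatorname{var}(Q_jf)}\le\frac{C\Lambda^{5/2}\|f\|_\phi}{r},$$
$$\mathbb P\Bigl((\bar Q-P)f>\frac{C\Lambda^3\|f\|_\phi}{rt}\Bigr)\le\delta .$$

*Proof.* Let $R$ be the least power of two with $R\ge N/\delta$, so that $\ell\le C\Lambda$. Let $e_1,\dots,e_t$ be the standard basis of $\mathbb R^t$. In $\mathcal H\oplus(\mathbb R^t\otimes\mathcal H)$, take $\phi_j=2^{-1/2}(\phi,\,e_j\otimes\phi)$.

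It suffices to treat $f=\langle u,\phi\rangle$. In Theorem 3.4, the vector $\sqrt2(u,0)$ gives the error $t(\bar Q-P)f$, and the vector $\sqrt2(0,e_j\otimes u)$ gives $(Q_j-P)f$. In both cases,
$$\mathbb E(T')^2\le\frac{32t|u|^2}{nR}\le\frac{32\delta|u|^2}{r^2}.$$
The variance bounds follow. Chebyshev's inequality gives $\mathbb P(T'>8|u|/r)\le\delta/2$, and Chernoff's inequality gives $\mathbb P(T>C\Lambda^3|u|/r)\le\delta/2$. $\square$

**Example.** For weights $\gamma_k>0$, let
$$\phi(\xi)=c^{-1}\bigotimes_{k=1}^m\Bigl(1,\Bigl(\frac{\sqrt{2\gamma_k}\cos(\pi a\xi^k)}{\pi a}\Bigr)_{a\ge1}\Bigr),\qquad c^2=\prod_k\Bigl(1+\frac{\gamma_k}6\Bigr).$$
Then $\|\phi\|=1$. Moreover, $\|f\|_\phi$ is at most $c$ times the norm of $f$ in the tensor product of the Sobolev spaces with squared norms $(\int g)^2+\gamma_k^{-1}\int(g')^2$. With $r=n/\log n$ and $\delta=1/2$, the root mean square error on the unit ball of that space is $O(N^{-1}\log^{7/2}N)$. This is uniform in $m$ whenever $\sum_k\gamma_k$ is bounded.

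### 4.3 Lower Bound Estimators

Parts (ii) and (iii) of the next theorem use the following condition.

**Assumption 4.1.** There is a square-integrable $G':(0,1]^m\to\mathbb R^p$ such that, for all $x\in X$ and all $\xi$,
$$G(x,\xi)\ge G(x^*,\xi)+G'(\xi)^T(x-x^*),\qquad(PG')^T(x-x^*)\ge0 .$$

This holds if $X$ is convex and $G(\cdot,\xi)$ is convex on a fixed neighborhood of $X$ with a square-integrable Lipschitz constant. In that case it is the optimality condition for $x^*$, after interchanging subdifferential and expectation (Shapiro et al. 2009, Chapter 7). The solution need not be unique.

**Theorem 4.3.** *Let $L$ be the estimator of the scheme in Theorem 4.2, and put $G^*=G(x^*,\cdot)$.*

*(i) For every program, $\mathbb EL^{ILH}\le\mathbb EL\le v^*$. If $\|G^*\|_\phi<\infty$, then with probability at least $1-\delta$,*
$$v^*\ge L-\frac{C\Lambda^3\|G^*\|_\phi}{rt}.$$

*(ii) Under Assumption 4.1,*
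$$\sqrt{\mathbb E(L-v^*)^2}\le\frac{C\Lambda^{5/2}}r\Bigl[\frac{\|G^*\|_\phi}t+\operatorname{diam}(X)\Bigl(\sum_{a=1}^p\|G_a'\|_\phi^2\Bigr)^{1/2}\Bigr].$$

*(iii) Fix $m$ and $t$. Take $\phi$ from the preceding example, $r=n/\log n$ and $\delta=1/2$. Then $\mathbb E(L-v^*)^2=o(1/n)$ for every program satisfying Assumption 4.1, with no smoothness in $\xi$ required.*

*Proof.* Part (i) follows from Proposition 2.2, Theorem 4.2 and the inequality $L-v^*\le(\bar Q-P)G^*$.

Under Assumption 4.1,
$$Q_jG^*\ge v(Q_j)\ge Q_jG^*-\operatorname{diam}(X)\,|(Q_j-P)G'|,$$
and therefore
$$|L-v^*|\le|(\bar Q-P)G^*|+\frac{\operatorname{diam}(X)}t\sum_j|(Q_j-P)G'|. \tag{4}$$
Theorem 4.2 now gives (ii).

For (iii), let $f\in L^2(P)$ and let $g$ be a cosine polynomial. Dominance, Lemma 2.1 and Theorem 4.2 give
$$\sqrt{\operatorname{var}(Q_jf)}\le\sqrt{\frac3{2n}}\,\|f-g\|+\frac{C\log^{7/2}(N)\,\|g\|_\phi}n .$$
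Cosine polynomials are dense in $L^2(P)$, so $\operatorname{var}(Q_jf)=o(1/n)$. Apply this in (4) to $G^*$ and to the components of $G'$. $\square$

## 5 Limits on Dominating Schemes

### 5.1 The Number of Additional Scenarios

We consider two partitions of the cube.

(a) For $1\le K\le N/2$, form $K+1$ sets according to which of $K+1$ equal subintervals contains the fractional part of $n\xi^1$.

(b) For $m\ge2$ and a divisor $q\ge2$ of $n$ with $2q^2\le N$, use the regular $q\times q$ grid in the first two coordinates. Put $K=(q-1)^2$.

In both cases, the functions $1_A^\circ$, for $A$ in the partition, span a space of dimension $K$. In case (b) it is a space of bivariate interactions.

**Theorem 5.1.** *Suppose that a scheme dominates ILH and that $\operatorname{var}(\bar Q(A))\le\operatorname{var}^{ILH}(1_A)/20$ for every set $A$ of partition (a), or for every set of partition (b). Then its expected total size is at least $N+\sqrt{NK}/9$.*

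*Proof.* Let $D_1,\dots,D_t$ be the designs in the definition of dominance. Let $M_A$ be their total number of points in $A$, and let $\nu_A$ be the total number of atoms of $Q_1,\dots,Q_t$ in $A$. Then $M_A\le\nu_A$. Taking conditional expectations gives $N\bar Q(A)\le\nu_A$ as well. Since $N\bar Q(A)-M_A$ has mean zero,
$$\mathbb E(\nu_A-M_A)\ge\tfrac12\mathbb E|N\bar Q(A)-M_A|\ge\tfrac12\Bigl(\mathbb E|M_A-\mathbb EM_A|-\frac{\varsigma}{\sqrt{20}}\Bigr), \tag{5}$$
where $\varsigma^2=\operatorname{var}(M_A)$.

In case (a), $M_A$ is binomial and $\varsigma^2=NK/(K+1)^2$. In case (b), it is a sum of $t$ independent hypergeometric variables and $\varsigma^2\ge NK/q^4$. In both cases $\varsigma^2\ge1/2$, and $\varsigma$ times the number of sets is at least $\sqrt{NK}$.

A hypergeometric variable has the law of a sum of independent Bernoulli variables (Vatutin and Mikhailov 1982). The fourth central moment of $M_A$ is therefore at most $3\varsigma^4+\varsigma^2\le5\varsigma^4$. Hölder's inequality gives $\mathbb E|M_A-\mathbb EM_A|\ge\varsigma/\sqrt5$. The right side of (5) is thus at least $\varsigma/(4\sqrt5)>\varsigma/9$. Sum over $A$, using $\sum_AM_A=N$. $\square$

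For each fixed $\eta\le1/20$ and $K\le N/2$, the worst-case number of additional scenarios in Theorem 4.1 is consequently of exact order $\sqrt{NK}$, uniformly in $m$.

The pooled rate in Theorem 4.2 is also optimal in the worst case over $\phi$, up to its logarithm, when $\sqrt{n/t}\le r\le n/15$. To see this, take $K=\lceil100r^2t/n\rceil\le N/2$, and let $\phi$ be the vector of indicators of partition (a). Since $rt<\sqrt{NK}/9$, every dominating scheme within the budget has a set $A$ with $\|1_A\|_\phi\le1$ and
$$\operatorname{var}(\bar Q(A))\ge\frac1{80NK}\ge\frac1{(90rt)^2}.$$

### 5.2 Exact Integration

Theorem 4.1 has no counterpart for $\eta=0$ with cost $O(\sqrt{NK})$ uniformly in $m$, even when $K=1$.

**Proposition 5.2.** *Let $t=1$ and $A=(0,1/n]^m$. If $Q$ dominates ILH and $Q(A)=P(A)$ almost surely, then the expected size of $Q$ is at least*
$$n\bigl[2-(1-1/n)^m-n^{-m}\bigr].$$
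*This is $(2-o(1))n$ as $m/n\to\infty$.*

*Proof.* Let $D$ be the ordinary design coupled with $Q$. Since $\mathbb E[P_D(A)\mid Q]>0$, the support of $Q$ almost surely contains a Latin hypercube design $D'$ with a point in $A$. The support also contains $D$. A point of $D$ that lies outside $A$ but has some coordinate in $(0,1/n]$ cannot belong to $D'$. The expected number of such points is $n[1-(1-1/n)^m-n^{-m}]$. Adding the $n$ points of $D'$ gives the claim. $\square$

## 6 Conclusions and Future Work

Latin hypercube sampling can be improved in every dimension without weakening its expected bound on any stochastic program. Reducing the variance on a $K$-dimensional space by a large fixed factor takes order $\sqrt{NK}$ additional scenarios in the worst case, for $K\le N/2$. A vanishing fraction of additional scenarios gives quasi-Monte Carlo rates on prescribed kernel spaces of bounded trace.

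The results have several limitations. The scenario weights are unequal, and the size bounds hold in expectation. Dominance orders the bias, the shortfall $v^*-L$ and the variances of averages, but we do not claim that $\operatorname{var}(L)\le\operatorname{var}(L^{ILH})$ for every program. The confidence bound in Theorem 4.3 needs a known upper bound on $\|G^*\|_\phi$. Algorithm 1 uses Brownian motions and exact averages of $\phi$ over boxes. Its constants are too large to predict gains at ordinary sample sizes, and we have not tested it numerically.

An efficient discrete implementation is the main practical question. It would also be useful to remove the logarithm from Theorem 4.2, to obtain faster rates for smoother integrands, and to determine whether orthogonal array designs and scrambled nets can be dominated at a similarly small cost.
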